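# Counting independent observations without listing them: overlap-based support measures from boundedly many greedy packings

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlap-based support measures count the occurrences of a pattern in a network while discounting those that share vertices. The measure $\mathbf s$ of Wang, Ramon and Fannes solves a linear program with one variable per occurrence, and a $k$-vertex pattern can have order $n^k$ occurrences in an $n$-vertex network. We define normalized, anti-monotonic measures $\mathbf r_1\ge \mathbf r_2\ge\cdots$ that lie between $\mathbf s$ and the maximum number MIS of disjoint occurrences. We prove that they, and $\mathbf s$ itself, can be approximated without listing the occurrences. For fixed $k$, $t$ and $\varepsilon$, a randomized algorithm computes a constant number of greedy packings. Their rescaled sum is a feasible solution whose expected value is at least $1-\varepsilon$ times the measure. The running time is linear in the size of the network for forest patterns, and $O(n^{w+1})$ for patterns of treewidth $w\geq1$. While $\mathbf s$ can exceed MIS by a factor $k-2$, the measure $\mathbf r_k$ is within a factor $(1/4+o(1))k$ of MIS. The constants hidden in the running times are large.

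**Keywords** Graph mining · Support measure · Overlap graph · Linear program · Set packing · Streaming

## 1 Introduction

Mining frequent patterns in a single network requires a *support measure*, which says how often a pattern $P$ occurs in a database graph $D$. The raw number of occurrences is unsuitable. It can grow when the pattern grows, and it overstates the evidence when occurrences share vertices. One therefore asks for a measure that is *anti-monotonic*, so that the search can be pruned, and *normalized*, so that disjoint occurrences are counted exactly.

The reference measure is MIS, the maximum number of disjoint occurrences (Vanetik et al. 2002), which is NP-hard to compute. Calders et al. (2011) proposed the Lovász $\vartheta$ value of the overlap graph, which needs a semidefinite program. The main result of Wang, Ramon and Fannes (2013, Theorem 4) is that a linear program suffices: its value $\mathbf s$ is normalized and anti-monotonic. They also show that its feasible solutions yield estimators of small variance.

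Two limitations remain. First, the program is built from the list of all occurrences, which can be enormous even for tree patterns. Wang et al. had to truncate this list in their experiments, and they asked whether a sample could replace it. Second, $\mathbf s$ can overstate the number of disjoint occurrences by a factor close to the pattern size.

This paper addresses both. We use vertex-overlap throughout. The pattern size $k$, a level $t$ and the accuracy $\varepsilon$ are fixed in all running times.

- We define normalized, anti-monotonic, additive measures $\mathbf r_t$ that depend only on the overlap graph and satisfy $\mathrm{MIS}\le\mathbf r_t\le\mathbf s$ (Theorem 1).
- Our main result is that a *constant* number of adaptively chosen greedy packings yields a feasible solution for $\mathbf s$, or for $\mathbf r_t$, whose expected value is at least $1-\varepsilon$ times the optimum (Theorem 2). This answers the sampling question.
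- The computation takes linear time for forest patterns, and time $O(n^{w+1})$ for patterns of treewidth $w\ge1$. It takes linear time for all patterns on network classes of bounded expansion (Theorem 3).
- We show that $\mathbf r_k\le(k/4+5k^{9/10})\,\mathrm{MIS}$, and that the computed solution can be rounded with this loss in linear time (Theorem 4). This gives a constant-pass streaming algorithm for $k$-set packing with ratio $(1/4+o(1))k$ in expectation. The constant $1/4$ is already known for polynomial-time algorithms.

Sections 2 and 3 fix the notation, and Sect. 4 discusses earlier work. Section 5 introduces $\mathbf r_t$. Section 6 proves the main theorem, and Sect. 7 derives the running times. Section 8 compares $\mathbf r_t$ with MIS, and Sect. 9 concludes.

## 2 Preliminaries

Graphs are finite, undirected and vertex-labeled. The database graph $D$ has $n$ vertices and $m$ edges. The pattern $P$ has vertex set $[k]=\{1,\dots,k\}$, where $k\ge1$. For a nonnegative vector $x$, we write $x(U)=\sum_{u\in U}x_u$, and $|x|$ for the sum of all entries. Running times refer to the word RAM.

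**Definition 1** (*Embedding and image*) An *embedding* is an injective map $\psi:[k]\to V(D)$ that preserves labels and edges. Its *image* is the corresponding copy of $P$ in $D$.

**Definition 2** (*Overlap graph and packing*) The *overlap graph* has the images as its vertices, and two images are adjacent when they share a vertex of $D$. A *packing* is an independent set of this graph. For a nonnegative vector $a$ indexed by images, $\alpha(a)$ is the maximum of $a(I)$ over all packings $I$.

**Definition 3** (*Greedy call*) Let $L_1,\dots,L_k\subseteq V(D)$ be pairwise disjoint *lists*. An embedding *respects* them if $\psi(i)\in L_i$ for all $i$. A *greedy call* returns a packing of images of such embeddings that is maximal: every embedding that respects the lists shares a vertex with a returned image.

We make no assumption about which maximal packing is returned.

A nonnegative set function $p$ is *superadditive* if $p(X\cup Y)\ge p(X)+p(Y)$ for disjoint $X,Y$. Such a function is monotone and vanishes on $\emptyset$.

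## 3 Support measures

**Definition 4** (*Support measure*) A *support measure* assigns a number $f(D,P)\ge0$ to each database graph and pattern. It is:

- *anti-monotonic* if $f(D,P)\le f(D,P')$ for every nonempty subgraph $P'$ of $P$;
- *normalized* if it equals the number of images whenever these are pairwise disjoint;
- *overlap-graph based* if it depends only on the overlap graph.

An overlap-graph based measure is *additive* if it adds over disjoint unions of overlap graphs.

**Definition 5** (*MIS and $\mathbf s$*) $\mathrm{MIS}(D,P)$ is the maximum size of a packing. A vector $x\ge0$ indexed by images is *feasible for $\mathbf s$* if the images through any one vertex of $D$ have total weight at most 1. The value $\mathbf s(D,P)$ is the maximum of $|x|$ over these vectors.

The two measures can be far apart even for trees. Let $D$ be the incidence graph of a projective plane of order $q$, with the labels "point" and "line". Let $P$ be a star with a line as center and $q+1$ points as leaves. Then $\mathrm{MIS}=1$, while $\mathbf s=(q^2+q+1)/(q+1)>k-2$.

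Uniform sampling of images does not preserve $\mathbf s$. Let $P$ be an edge, and let $D$ be the disjoint union of $K_{q,q}$ and a matching with $q^{3/2}$ edges. A uniform sample of $o(q^2)$ edges retains only an $o(1)$ fraction of $\mathbf s$ in expectation.

## 4 Related work

### 4.1 Other support measures

The min-image support of Bringmann and Nijssen (2008) does not need the full list of images, but its ratio to MIS is unbounded already for $k=2$. Meng and Tu (2017) place these measures in a hypergraph framework. Their vertex cover measure is NP-hard, and its linear relaxation is dual to the program for $\mathbf s$. The algorithms for overlap-based measures in these papers, and in those cited in Sect. 1, start from all the images.

### 4.2 Set packing

Computing MIS is a $k$-set packing problem. Chan and Lau (2012) proved that adding all clique inequalities reduces its integrality gap to at most $(k+1)/2$, so the same bound holds for $\vartheta$. They used kernels of intersecting families to obtain a program of polynomial size for fixed $k$. The clique relaxation is our $\mathbf r_1$, and Lemma 1 extends their use of kernels.

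Two recent preprints (arXiv:2612.07662 and arXiv:2612.06893) give polynomial-time algorithms with asymptotic ratio $k/4$, even for weighted $k$-set packing. We claim no novelty for this constant. An approximation algorithm does not by itself bound the gap of our relaxation, so Sect. 8 proves the statement that we need.

Lee et al. (2024) showed that the ratio $k/(12+\varepsilon)$ is unattainable in polynomial time for large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Star patterns encode set packing as in Sect. 3, so under this assumption a loss linear in $k$ is unavoidable even for trees.

### 4.3 Algorithmic techniques

Our exponential prices and phases follow Garg and Könemann (2007) and Fleischer (2000). Chekuri and Quanrud (2017) develop this method for other implicitly given packing programs. For $\mathbf s$ alone, its direct application would already avoid the list of images, but it needs a new search for every image selected.

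McGregor (2005) showed that a constant number of greedy passes approximates maximum matchings in graphs. Our random lists use color-coding (Alon et al. 1995) and random separation (Cai et al. 2006).

Two further ingredients handle $\mathbf r_t$. We create constraints lazily, so that each vertex meets boundedly many of them. We also make prices superadditive, so that cheap images can be found through lists alone, although a price may couple distant vertices of the pattern.

## 5 The $\mathbf r_t$ support measure

### 5.1 Definition and anti-monotonicity

The program for $\mathbf s$ uses only some of the inequalities that packings satisfy. We use all those with nonnegative integer coefficients and a small right-hand side.

**Definition 6** (*The measure $\mathbf r_t$*) Let $t\ge1$ be an integer. A vector $x\ge0$ is *feasible for $\mathbf r_t$* if $a\cdot x\le\alpha(a)$ for every nonnegative integer vector $a$ with $\alpha(a)\le t$. The value $\mathbf r_t(D,P)$ is the maximum of $|x|$ over these vectors.

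**Theorem 1** *Each $\mathbf r_t$ is a normalized, anti-monotonic, additive, overlap-graph based support measure. Its feasible vectors are feasible for $\mathbf s$, and*
$$\mathrm{MIS}\le\mathbf r_{t+1}\le\mathbf r_t\le\mathbf s .$$

*Proof* The definition refers only to the overlap graph. Indicator vectors of packings are feasible, and raising $t$ adds constraints. The indicator $a$ of the images through one vertex of $D$ has $\alpha(a)\le1$, so the constraints of $\mathbf s$ are included. This proves the inequalities. Normalization follows, because MIS and $\mathbf s$ are both normalized.

On a disjoint union, $\alpha(a)$ is the sum of its values on the parts. A vector is therefore feasible exactly when its restrictions are, which gives additivity.

Let $P'\subseteq P$. For each image $g$ of $P$, choose an image $\varphi(g)\subseteq g$ of $P'$. The map $\varphi$ sends every packing injectively to a packing, so $\alpha(a\circ\varphi)\le\alpha(a)$. Given a feasible $x$ for $P$, put $x'_{g'}=x(\varphi^{-1}(g'))$. Whenever $a$ is integral and $\alpha(a)\le t$,
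$$a\cdot x'=(a\circ\varphi)\cdot x\le\alpha(a\circ\varphi)\le\alpha(a).$$
Thus $x'$ is feasible for $P'$, and $|x'|=|x|$. □

### 5.2 Constraints of bounded size

Put $B=t\,k!\,(kt)^k$.

**Definition 7** (*Test*) A *weighted core* is a pair $(C,j)$ with $C\subseteq V(D)$, $1\le|C|\le k$ and $j\in[t]$. For a family $K$ of weighted cores and $Y\subseteq V(D)$, let $K(Y)$ be the maximum total weight of pairwise disjoint cores of $K$ contained in $Y$. The *capacity* of $K$ is $\kappa(K)=K(V(D))$. A *test* is a family with $1\le|K|\le B$ and $\kappa(K)\le t$.

For an image $g$ we write $K(g)$ for $K(V(g))$, and likewise for other set functions. The function $K(\cdot)$ is superadditive. Hence every packing $I$ satisfies
$$\sum_{g\in I}K(g)\le\kappa(K).\tag{1}$$

**Lemma 1** *A vector $x\ge0$ is feasible for $\mathbf r_t$ if and only if $\sum_gx_gK(g)\le\kappa(K)$ for every test $K$.*

*Proof* Necessity follows from (1). For sufficiency, let $a\ne0$ be a nonnegative integer vector with $\alpha(a)\le t$. Start with the family $K$ of all pairs $(V(g),a_g)$ with $a_g>0$. It satisfies
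$$\kappa(K)\le\alpha(a),\qquad K(g)\ge a_g\ \text{ for all }g.\tag{2}$$

Suppose that $kt+1$ distinct cores of the same weight $j$ form a sunflower, meaning that all their pairwise intersections equal one set $C$. Since $\kappa(K)\le t$, the set $C$ is nonempty. Replace these cores by $(C,j)$. This does not decrease any $K(g)$.

It does not increase the capacity either. A disjoint subfamily that uses $(C,j)$ has at most $t$ other members, and these cover at most $kt$ vertices, none of them in $C$. One of the $kt+1$ replaced cores avoids all these vertices and can take the place of $C$.

Each replacement preserves (2) and reduces $|K|$. When none is possible, the sunflower lemma (Erdős and Rado 1960) leaves at most $k!(kt)^k$ cores of each weight. Then $K$ is a test, and by (2) its inequality implies $a\cdot x\le\alpha(a)$. □

In particular, for fixed $k$ and $t$, the measure $\mathbf r_t$ is the value of a linear program of polynomial size.

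## 6 Computing the measures from greedy packings

**Theorem 2** *Fix $k,t\ge1$ and $0<\varepsilon<1$, and let $f$ be $\mathbf s$ or $\mathbf r_t$. There are a constant $N=N(k,t,\varepsilon)$ and a randomized algorithm with the following properties, for every $D$ and every $k$-vertex pattern $P$.*

1. *It makes $N$ greedy calls and uses $O(n)$ further time and space.*
2. *Its output $x$ is a fixed multiple of the sum of the indicator vectors of the returned packings. In particular, $x$ is supported on at most $N\cdot\mathrm{MIS}(D,P)$ images.*
3. *The vector $x$ is always feasible for $f$, and $\mathbb E|x|\ge(1-\varepsilon)f(D,P)$.*

The proof occupies Sects. 6.1–6.4. For $f=\mathbf s$, we put $t=B=1$ and admit only the tests $\{(\{v\},1)\}$. The analogue of Lemma 1 is then the definition of $\mathbf s$, so one proof covers both cases.

### 6.1 Loads and prices

Define, in this order,
$$\eta=\frac1{\lceil7/\varepsilon\rceil},\quad \theta=\frac{\eta}{tB},\quad d=1+\frac{2^k}{\theta},\quad \Delta=\bigl(1+t(2kd)^B\bigr)^B,\quad \gamma=\frac{\eta}{k\Delta}.$$
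Then choose a positive integer $b$ such that $\theta b$ is an integer and
$$(1+\eta)^{\eta b-1}\ge3t\gamma^{-B}.\tag{3}$$

The algorithm works in rounds. Each round adds one packing to a multiset $\mathcal S$ of *sampled* images, which is initially empty.

A nonempty vertex set is *active* if it is a singleton or is contained in at least $\theta b$ sampled images, counted with multiplicity. Activity is updated between rounds. The *active part* $K^-$ of a test $K$ consists of its members with active cores.

The *components* of a family of weighted cores are those of the intersection graph of its cores. A test is *live* if it is connected and all its cores are active. A live test stays live, and the components of $K^-$ are live tests.

Every test has a *load* $\ell(K)$, initially zero. A round with packing $I$ increases it by $\sum_{g\in I}K^-(g)$. By (1), the increase is at most $\kappa(K)$. Let $K_1,\dots,K_j$ be the components of $K^-$ during some round. At the end of that round,
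$$\ell(K)=\sum_i\ell(K_i),\qquad \kappa(K)\ge\sum_i\kappa(K_i).\tag{4}$$
This holds because the remaining cores of $K$ have not been active in any round so far, and cores of different components are disjoint.

The *weight* of a live test and the *price* of a vertex set are
$$\omega(K)=\gamma^{|K|}\bigl((1+\eta)^{\ell(K)/\kappa(K)}-1\bigr),\qquad p(Y)=\sum_{K\text{ live}}\omega(K)\frac{K(Y)}{\kappa(K)} .$$
Weights and prices never decrease, and $p$ is superadditive.

Call the sample *sparse* if every vertex lies in at most $2b$ sampled images. Lemma 3 will show that this always holds. In a sparse sample, a vertex $v$ lies in at most $1+2b\cdot2^{k-1}/(\theta b)=d$ active sets. At most $(2kd)^B$ active sets can then be reached from $v$ by a chain of at most $B$ consecutively intersecting active sets. Hence
$$\text{every vertex is covered by at most }\Delta\text{ live tests},\tag{5}$$
where a test covers the vertices of its cores.

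### 6.2 Finding cheap images through lists

**Lemma 2** *Suppose that the sample is sparse, and let $\Lambda>0$. One can draw random pairwise disjoint lists such that:*

1. *every embedding that respects them has an image of price at most $(1+\eta)\Lambda$;*
2. *every embedding whose image has price at most $\Lambda$ respects them with probability at least $\pi$, where $\pi>0$ depends only on $k,t,\eta$.*

*Proof* Let $R$ be the graph on $V(D)$ that joins two vertices when a live test covers both. By (5), its degrees are at most $kB\Delta$. If a set is divided into parts with no $R$-edge between them, then each live test meets at most one part. The price of the set is then the sum of the prices of its parts.

Put $u=\eta\Lambda/k$. Let $\mathcal H$ be the finite set of superadditive functions from $2^{[k]}$ to $\{0,1,\dots,k/\eta+k\}$. Draw $h\in\mathcal H$ uniformly, and draw independent uniform colors $\chi(v)\in\{0,1,\dots,k\}$.

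Delete the vertices of color 0 from $R$. Accept a remaining component $Z$ if $\chi$ is injective on $Z$ and
$$p(Y)\le u\,h(\chi(Y))\qquad\text{for all }Y\subseteq Z.$$
Let $L_i$ consist of the vertices of color $i$ in accepted components.

Suppose that an embedding with vertex set $Y$ respects these lists. The nonempty sets $\chi(Y\cap Z)$ partition $[k]$, so
$$p(Y)=\sum_Zp(Y\cap Z)\le u\sum_Zh(\chi(Y\cap Z))\le u\,h([k])\le(1+\eta)\Lambda .$$

Now let $\psi$ be an embedding with $p(\psi([k]))\le\Lambda$. Define
$$h_\psi(A)=\lfloor p(\psi(A))/u\rfloor+|A|\qquad(A\subseteq[k]).$$
Since $p$ is superadditive and $\lfloor a+a'\rfloor\ge\lfloor a\rfloor+\lfloor a'\rfloor$, this function belongs to $\mathcal H$. It also satisfies $p(\psi(A))\le u\,h_\psi(A)$.

Consider the event that $h=h_\psi$, that $\chi(\psi(i))=i$ for all $i$, and that all other $R$-neighbors of $\psi([k])$ have color 0. Its probability is at least
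$$\pi=|\mathcal H|^{-1}(k+1)^{-k(1+kB\Delta)}.$$
On this event, $\psi([k])$ is a union of accepted components, so $\psi$ respects the lists. □

**The algorithm.** Put $M=\lceil2kb^2/(\pi\eta)\rceil$. Run phases $i=1,\dots,b$, each consisting of $M$ rounds. In each round of phase $i$:

1. draw fresh lists by Lemma 2 with $\Lambda=\Lambda_i=(1+\eta)^i$;
2. make one greedy call, and add the whole returned packing to $\mathcal S$;
3. update the loads, and then the active sets.

Finally, let $x_g$ be the multiplicity of $g$ in $\mathcal S$ divided by $(1+2\eta)b$. The number of greedy calls is $N=bM$.

### 6.3 Feasibility

**Lemma 3** *At all times, every test satisfies $\ell(K)\le(1+\eta)b\,\kappa(K)$, and the sample is sparse. The output is feasible for $f$.*

*Proof* The load bound for the test $\{(\{v\},1)\}$ implies sparsity. We prove the load bound by induction on the rounds.

Suppose that $K$ is live during a round and that its load increases. Then some image $g$ sampled in this round has $K(g)\ge1$. By Lemma 2, at the start of the round,
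$$\omega(K)/t\le p(g)\le2(1+\eta)^b.$$
With (3), this gives
$$(1+\eta)^{\ell(K)/\kappa(K)}\le3t\gamma^{-B}(1+\eta)^b\le(1+\eta)^{(1+\eta)b-1}.$$
The round increases $\ell(K)/\kappa(K)$ by at most 1. The bound therefore holds afterwards for all tests that were live during the round. By (4), it holds for all tests.

For feasibility, fix a test $K$. A sampled image $g$ contributes less than $K(g)$ to $\ell(K)$ only if it contains a core of $K$ that is inactive in that round. A core is contained in at most one sampled image per round, and hence in at most $\theta b$ images sampled while it is inactive. Each such image accounts for a deficit of at most $t$. Therefore
$$\sum_{g\in\mathcal S}K(g)\le\ell(K)+tB\theta b\le(1+2\eta)b\,\kappa(K).$$
Lemma 1 completes the proof. □

### 6.4 The value of the output

Call an image *good* if, for every $i$, its price exceeds $\Lambda_i$ at the end of phase $i$.

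**Lemma 4** *Every image is good with probability at least $1-\eta$.*

*Proof* Fix an image $g$, an embedding $\psi$ with this image, and a phase $i$. Whenever $\psi$ respects the lists, maximality forces the returned packing to cover a vertex of $g$. By sparsity, this happens in at most $2kb$ rounds.

Conditional on the past, it happens with probability at least $\pi$ in each round of the phase that starts with $p(g)\le\Lambda_i$. The expected number of rounds that start this way is thus at most $2kb/\pi$.

If $p(g)\le\Lambda_i$ at the end of the phase, then all $M$ rounds started this way, because prices never decrease. This has probability at most $2kb/(\pi M)\le\eta/b$. A union bound over the $b$ phases proves the lemma. □

Let $n_j$ be the number of images sampled in phase $j$. Let $W_i$ be the total weight of the live tests at the end of phase $i$.

**Lemma 5** *For every $i$,*
$$(1-\eta)W_i\le\eta(1+2\eta)\sum_{j\le i}\Lambda_jn_j .$$

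*Proof* Split the weight of each live test into the weight it had on becoming live and its later growth.

Suppose that $K$ becomes live after some round and has positive load. By (4), some component $K'$ of its active part during that round has
$$\ell(K')/\kappa(K')\ge\ell(K)/\kappa(K).$$
Since $|K'|<|K|$, we have $\omega(K)\le\gamma\,\omega(K')$ at that moment. Charge this initial weight to $K'$. All tests charged to $K'$ cover any fixed vertex covered by $K'$, so by (5) there are at most $\Delta$ of them. Weights never decrease, so the initial weights sum to at most $\Delta\gamma W_i\le\eta W_i$.

Now consider a round of phase $j$ with packing $I$. We use (1) and the inequality $(1+\eta)^z-1\le\eta z$ for $0\le z\le1$. With all quantities taken at the start of the round, the total growth is at most
$$\eta\sum_{g\in I}\sum_{K\text{ live}}\bigl(\omega(K)+\gamma^{|K|}\bigr)\frac{K(g)}{\kappa(K)}
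\le\eta\sum_{g\in I}\bigl(p(g)+k\Delta\gamma\bigr)\le\eta(1+2\eta)\Lambda_j|I|.$$
Summing over the rounds proves the claim. □

*Proof of Theorem 2* Fix an optimal vector $x^*$ for $f$, and let $X$ be its total weight on good images. By Lemma 4, $\mathbb EX\ge(1-\eta)f(D,P)$. By Lemma 1, at the end of phase $i$,
$$\Lambda_iX\le\sum_gx^*_g\,p(g)=\sum_{K\text{ live}}\omega(K)\frac{\sum_gx^*_gK(g)}{\kappa(K)}\le W_i .$$
Apply Lemma 5, divide by $\Lambda_i$, and sum over $i$. Since $\sum_{i\ge j}\Lambda_j/\Lambda_i\le(1+\eta)/\eta$, we obtain
$$(1-\eta)\,bX\le(1+\eta)(1+2\eta)\,|\mathcal S|.$$
Consequently,
$$\mathbb E|x|\ge\frac{(1-\eta)^2}{(1+\eta)(1+2\eta)^2}\,f(D,P)\ge(1-7\eta)f(D,P)\ge(1-\varepsilon)f(D,P).$$
Feasibility is Lemma 3.

It remains to bound the overhead. We store the sampled images, the active sets and the live tests, with boundedly many of each at every vertex. The load of a newly live test is given by (4). Updating these data and drawing the lists take $O(n)$ time per round. All numbers compared belong to a finite set of algebraic numbers determined by $k,t,\eta$, so the comparisons can be tabulated in advance. □

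### 6.5 Consequences for mining and estimation

**Pruning.** The output never exceeds $f(D,P)$. By Markov's inequality, a run with accuracy $\varepsilon/2$ reaches $(1-\varepsilon)f(D,P)$ with probability at least $1/2$. The best of $j$ such runs fails with probability at most $2^{-j}$. Outside this event, a value below $1-\varepsilon$ times the frequency threshold shows that $P$ and all its superpatterns are infrequent.

**Explicit constants for $\mathbf s$.** For $f=\mathbf s$, we may take $\Delta=1$, and $R$ has no edges. In Lemma 2 we may restrict $\mathcal H$ to additive functions, using
$$h_\psi(A)=\sum_{i\in A}\bigl(\lfloor p(\{\psi(i)\})/u\rfloor+1\bigr).$$
This gives $b=O(\varepsilon^{-2}\log(2k/\varepsilon))$ and $N=(2k/\varepsilon)^{O(k)}$, with absolute implied constants. The sample has at most $2b\,\mathbf s$ images.

**Variance.** Wang et al. (2013, Theorem 7) consider $k$-partite embeddings whose vertices carry independent properties, drawn independently of the network. They show that the mean of observations of variance $\sigma^2$, weighted by any nonzero $x$ feasible for $\mathbf s$, has variance at most $\sigma^2/|x|$. Our algorithm never looks at these properties, so the bound applies conditionally on its output. After a successful run for $\mathbf s$, observing at most $2b\,\mathbf s$ images gives variance at most $\sigma^2/((1-\varepsilon)\mathbf s)$.

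## 7 Implementation

**Theorem 3** *For fixed $k,t,\varepsilon$, the algorithm of Theorem 2 can be run:*

1. *in time $O(n+m)$ if $P$ is a forest;*
2. *in time $O(n^{w+1})$ if $P$ has treewidth $w\ge1$;*
3. *in time $O(n)$ for every $P$, if $D$ belongs to a fixed class of bounded expansion;*
4. *for every $P$ and $D$, with $N$ passes over a stream of the embeddings, using $O(n)$ words of memory and time linear in $n$ plus the length of the stream.*

*Proof* It suffices to implement one greedy call within each bound. We first remove from $L_i$ the vertices whose label differs from that of $i$. Since the lists are disjoint, any map that respects them is injective.

For 1 and 2 we propagate deletions as in arc consistency algorithms (Mohr and Henderson 1986). Take a rooted tree decomposition of $P$ of width $w$ with $O(k)$ bags. A *tuple* assigns each vertex of one bag to its list and preserves the edges inside the bag. There are $O(n^{w+1})$ tuples. For a forest, every bag can be taken to be an edge or a single vertex, and there are $O(n+m)$ tuples. In both cases they can be generated within these bounds.

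Call a tuple *usable* if it contains no deleted vertex and, for each child bag, agrees with some usable tuple of that bag. Using radix sort, group the tuples of each non-root bag by their restriction to the parent bag. Keep the usable tuples of each group in a doubly linked list, and keep pointers from the group to the parent tuples that need it. These lists are initialized from the leaves upwards.

While the root has a usable tuple, extend it downwards to an embedding, output the image, and delete its vertices. Deleting a vertex removes the tuples that contain it. When a group becomes empty, we remove the parent tuples that need it. Each tuple is removed at most once and each pointer is followed at most once, so the total time is linear in $n$ plus the number of tuples. At the end, no embedding that respects the lists avoids the deleted vertices.

For 3 we use the data structure of Dvořák et al. (2013). For a graph from a fixed class of bounded expansion, it is built in linear time and supports constant-time changes of unary predicates. For a fixed existential first-order sentence, it returns a satisfying assignment, or reports that none exists, in constant time. We represent the lists by predicates, and repeatedly request an embedding and remove its vertices from the lists.

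For 4, scan the stream and keep each embedding that respects the lists and avoids those already kept. □

The bounds in 1 and 2 are, up to factors depending on the fixed parameters, those of color-coding for finding a *single* occurrence (Alon et al. 1995).

## 8 Bounding $\mathbf r_t$ by the MIS support

The result of Chan and Lau gives $\mathbf r_t\le\frac{k+1}2\mathrm{MIS}$ for every $t\ge1$. The following bound is stronger when $k$ and $t$ are very large.

**Theorem 4** *Let $1\le t\le k$ and $\Gamma=(1/4+5t^{-1/10})k$. The support of every vector $x$ feasible for $\mathbf r_t$ contains a packing of size at least $|x|/\Gamma$. Hence $\mathbf r_t\le\Gamma\cdot\mathrm{MIS}$. For the output of Theorem 2, such a packing can be found in time $O(n)$.*

The proof uses a penalized form of the Motzkin–Straus (1965) potential. The constant $1/4$ comes from the inequality $c(1-c)\le1/4$, as in Goodman's (1959) count of triangles.

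The auxiliary notation of this section is independent of Sect. 6. We write $u\sim v$ if $u$ and $v$ are equal or adjacent, and $N[\cdot]$ for closed neighborhoods. Sums over $u\sim v$ run over ordered pairs. For vertex weights $y$, define
$$d(v)=y(N[v]),\qquad c(u,v)=y(N[u]\cap N[v]),$$
$$\operatorname{cost}_y(U)=\sum_{u,v\in U,\ u\sim v}y_uy_v+\frac12\sum_{u\in U}y_u(1-d(u)).$$

### 8.1 An independent set that is cheap to remove

**Lemma 6** *Let $0<\zeta\le3/16$, and let $y$ be positive weights on a nonempty graph with $d(v)\le1$ for all $v$. Suppose that for every vertex $z$ there is a random independent set $I_z\subseteq N[z]$ with $\Pr(v\in I_z)=\zeta^{-7}y_v$ for all $v\in N[z]$. Then some $N[z]$ contains a nonempty independent set $S$ with*
$$\operatorname{cost}_y(N[S])\le\rho|S|,\qquad\text{where }\ \rho=\frac{1/4+8\zeta/9}{1-13\zeta/12}.$$

*Proof* **One sampling rate.** Fix $z$, a value $I$ of $I_z$, and $\tau>0$. Form $S$ by keeping each member of $I$ independently with probability $1-e^{-\tau}$. Put $W=N[S]\setminus N[z]$. Since $2d(u)+(1-d(u))/2\le2$,
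$$\operatorname{cost}_y(N[S])\le\operatorname{cost}_y(W)+2d(z).\tag{6}$$

Let $n_u=|I\cap N[u]|$, let $n_{uu'}=|I\cap N[u]\cap N[u']|$, and let $h_u=1-e^{-\tau n_u}$. Then $\Pr(u\in N[S])=h_u\le h_u^2+(1-h_u)\tau n_u$, and
$$\Pr(u,u'\in N[S])=h_uh_{u'}+e^{-\tau(n_u+n_{u'}-n_{uu'})}(1-e^{-\tau n_{uu'}})\le\frac{h_u^2+h_{u'}^2}2+(1-h_u)\tau n_{uu'} .$$
Also $\sum_{u'\sim u}y_{u'}n_{uu'}=\sum_{v\in I\cap N[u]}c(u,v)$. With $\mu(u,v)=c(u,v)+(1-d(u))/2$, these facts give
$$\frac{\mathbb E\operatorname{cost}_y(W)}\tau\le\sum_{u\notin N[z]}y_u\sum_{v\in I\cap N[u]}\Bigl(\frac{h_u^2}{\tau n_u}+(1-h_u)\mu(u,v)\Bigr).\tag{7}$$

**Averaging over rates.** Choose $J$ with $\zeta^{-6}\le2^J<2\zeta^{-6}$. Put
$$\tau_j=2^{j-J},\qquad\theta_j=\tfrac18(7/8)^j,\qquad\nu=(7/8)^J.$$
Since $(8/7)^6>2$, we have $\nu\le\zeta$. With all sums over $0\le j<J$,
$$\sum_j\theta_j=1-\nu,\qquad\sum_j\theta_j\tau_j\le\frac\nu6,\qquad\sum_j\frac{\theta_j}{\tau_j}\le\frac49\zeta^{-6}.\tag{8}$$

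Fix $n_u\ge1$. Let $\lambda_j=\tau_jn_u$, $H_j=1-e^{-\lambda_j}$ and $G_j=1-H_j/\lambda_j\in[0,1]$. From $H_j^2=2H_j-H_{j+1}$ we get $H_j^2/\lambda_j=2(G_{j+1}-G_j)$. Moreover,
$$G_{j+1}=1-e^{-\lambda_j}\frac{\sinh\lambda_j}{\lambda_j}\le H_j.$$
Hence
$$\sum_j\theta_j\Bigl(\frac{H_j^2}{\lambda_j}-\frac{H_j}4\Bigr)\le2\sum_j(\theta_{j+1}G_{j+1}-\theta_jG_j)\le\frac\nu4 .$$
It follows that, for every $\mu\ge0$,
$$\sum_j\theta_j\Bigl(\frac{H_j^2}{\lambda_j}+(1-H_j)\mu\Bigr)\le(1-\nu)\max\{\mu,\tfrac14\}+\frac\nu4\le\max\{\mu,\tfrac14\}.\tag{9}$$

**Averaging over centers.** For a quantity $F$ determined by $z$ and $S$, write
$$\langle F\rangle=\sum_zy_z\sum_j\frac{\theta_j}{\tau_j}\,\mathbb EF,$$
where the expectation is over $I_z$ and the sampling at rate $\tau_j$. Put $Z=\zeta^{-7}\sum_{u\sim v}y_uy_v$. The vertices $z\in N[v]\setminus N[u]$ have total weight $d(v)-c(u,v)$. So (7) and (9) imply
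$$\langle\operatorname{cost}_y(W)\rangle\le\zeta^{-7}\sum_{u\sim v}y_uy_v\,\bigl(d(v)-c(u,v)\bigr)\max\{\mu(u,v),\tfrac14\}.\tag{10}$$

For $0\le c\le1$ and $d,d'\in[c,1]$, we claim that
$$(d-c)\max\{c+\tfrac{1-d'}2,\tfrac14\}+(d'-c)\max\{c+\tfrac{1-d}2,\tfrac14\}\le\tfrac12 .$$
The left side is convex in each of $d$ and $d'$, so it suffices to check the corners. There its values are $0$, $(1-c^2)/2$ and $2(1-c)\max\{c,1/4\}$, all at most $1/2$. Pairing $(u,v)$ with $(v,u)$ therefore bounds (10) by $Z/4$.

By (6), (8) and $1-e^{-\tau}\ge\tau-\tau^2/2$,
$$\langle\operatorname{cost}_y(N[S])\rangle\le(\tfrac14+\tfrac89\zeta)Z,\qquad\langle|S|\rangle\ge(1-\tfrac{13}{12}\zeta)Z>0 .$$
Empty sets contribute zero to both averages, so some nonempty $S$ satisfies the claim. □

### 8.2 Rounding

*Proof of Theorem 4* Work in the overlap graph induced on the support of $x$. Put $\xi=x/k$ and $\zeta=(t/2)^{-1/10}$. Every image has $k$ vertices, so $\xi(N[z])\le1$ for all $z$. Any maximal packing in this graph thus has size at least $|\xi|$. This suffices when $\zeta>3/16$, since then $\Gamma>k$. Assume from now on that $\zeta\le3/16$.

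**Local distributions.** Let $a\ge0$ be a real vector supported on $N[z]$ with $\alpha(a)\le1$. The constraint for the integer vector $\lfloor ta\rfloor$ gives
$$t\,a\cdot x\le t+x(N[z])\le2k,$$
that is, $a\cdot\zeta^{-10}\xi\le1$. The convex hull of the indicator vectors of the independent subsets of $N[z]$ is down-closed. By separation, it contains the restriction of $\zeta^{-10}\xi$ to $N[z]$, and every smaller nonnegative vector. In particular, $\xi_v\le\zeta^{10}$.

**The potential.** Take a small $\delta>0$ with $\zeta/\delta$ an integer. Each vertex has a state $q_v\in[0,1]$ that is a multiple of $\delta$, initially $\zeta$. Put $y_v=\zeta^{-3}\xi_vq_v^3$ and
$$\Phi=2|y|-\sum_{u\sim v}y_uy_v-\frac32\sum_vy_vq_v .$$
Initially $y=\xi$, so $\Phi\ge(1-3\zeta/2)|\xi|$. Viewing $q_v$ as a function of $y_v$, we have $\partial\Phi/\partial y_v=2R_v$, where $R_v=1-d(v)-q_v$.

Put $\beta=1+15\delta$. We grow a packing $A$, initially empty, by two kinds of moves.

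- *Adjust.* For a vertex that has not been discarded, raise $q_v$ by $\delta$ if $R_v>5\delta$. Lower it by $\delta$ if $R_v<-5\delta$ and $q_v>0$.
- *Select.* Take a nonempty independent set $S$ in the support of $y$ and inside some $N[z]$, such that setting $y=0$ on $N[S]$ reduces $\Phi$ by at most $\beta^2\rho|S|$. Add $S$ to $A$, and discard $N[S]$ by fixing its states at zero.

An adjustment keeps $q_v$ in $[0,1]$ and changes $R_v$ by at most $4\delta$. It therefore raises $\Phi$ by at least $2\delta^4\xi_v$. A selection discards at least one vertex. The quantity $\Phi+\beta^2\rho|A|$ never decreases, and it is bounded above by a constant times the number of vertices. Hence the process terminates.

**A move exists while $y\ne0$.** Suppose that no adjustment is possible. Then $|R_v|\le5\delta$ on the support of $y$. Setting $y=0$ on a set $U$ reduces $\Phi$ by
$$\sum_{u,v\in U,\ u\sim v}y_uy_v+\sum_{u\in U}y_u\bigl(2-2d(u)-\tfrac32q_u\bigr).$$
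On the support of $y$, the last factor is at most $(\beta-d(u))/2$. The reduction is therefore at most $\beta^2\operatorname{cost}_{y/\beta}(U)$.

The weights $y/\beta$, restricted to their support, satisfy the hypotheses of Lemma 6. Indeed, $d(v)\le1+5\delta\le\beta$ there, and $\zeta^{-7}y/\beta\le\zeta^{-10}\xi$. So a selection is possible.

**The size of $A$.** At termination $y=0$ and $\Phi=0$. Hence
$$|\xi|\le\frac{\beta^2\rho}{1-3\zeta/2}\,|A| .$$
For $\zeta\le3/16$,
$$\frac\rho{1-3\zeta/2}\le\frac{1/4+8\zeta/9}{1-31\zeta/12}\le\frac14+3\zeta .$$
If $\delta$ is small enough in terms of $\zeta$, we obtain $|x|\le(1/4+4\zeta)k|A|\le\Gamma|A|$.

**Running time.** For the output of Theorem 2, the graph has $O(n)$ vertices and bounded degree, and the positive entries of $x$ lie in a fixed finite set. There are thus $O(n)$ moves. The availability of a move depends only on a neighborhood of bounded radius, so a list of available moves can be maintained in constant time per move. □

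**Corollary 1** *For each fixed $k$, there is a randomized algorithm for unweighted $k$-set packing on $n$ elements that makes a constant number of passes over the sets. It uses $O(n)$ words of memory and linear time, and returns a packing of expected size at least $\mathrm{OPT}/(k/4+6k^{9/10})$. Here all sets have exactly $k$ elements.*

*Proof* Order each set by the indices of its elements and regard it as an embedding. The proofs of Theorems 2 and 4, and of part 4 of Theorem 3, use only the resulting $k$-tuples. Apply them with $t=k$ and with $\varepsilon$ small enough in terms of $k$. □

## 9 Conclusions

Overlap-based support does not require a list of all occurrences. For a fixed pattern size and accuracy, boundedly many greedy packings suffice to approximate $\mathbf s$ and the tighter measures $\mathbf r_t$. For tree patterns, this gives a normalized anti-monotonic measure that is within $(1/4+o(1))k$ of MIS and can be approximated in linear time.

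The fast algorithm is randomized and approximate, and we have not run experiments. Its constants for $\mathbf r_t$ are far too large for direct use, and Theorem 4 improves on the ratio $(k+1)/2$ only for very large $k$. It remains open whether the number of greedy calls can be made polynomial in $1/\varepsilon$ with an exponent independent of $k$ and $t$, and whether $\vartheta$ admits a similar sampling theorem.
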